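# Tree-width and the worst-case relaxation time of Swendsen–Wang dynamics for large $q$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the Swendsen–Wang dynamics for the $q$-state Potts model, with $q$ larger than an absolute constant, is slow on *every* graph of large tree-width for a suitable choice of edge-dependent ferromagnetic couplings. For tree-width $k$ the relaxation time is at least $q^{k/\operatorname{polylog}k}$. The main step is a choice of couplings that produces order–disorder coexistence on regular graphs without symmetry, assuming only lower bounds on the sizes of their cuts.

As a consequence, for such $q$ the tree-width of a simple graph determines the logarithm of its worst-case relaxation time, up to factors polylogarithmic in the number of vertices. Furthermore, we show that on the hypercube a loss of $(\log k)^{1/2-o(1)}$ in the exponent really occurs.

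## 1. Introduction and results

We consider the ferromagnetic $q$-state Potts model on a graph $G=(V,E)$ with couplings $\beta_e\in(0,\infty)$, $e\in E$. This is the probability measure

$$\pi(\sigma)\propto\exp\Big(\sum_{e\in E(\sigma)}\beta_e\Big),\qquad \sigma\in\{1,\dots,q\}^V,$$

where $E(\sigma)$ is the set of monochromatic edges. One step of the *Swendsen–Wang (SW) dynamics* keeps each $e\in E(\sigma)$ independently with probability $p_e=1-e^{-\beta_e}$, and then gives each resulting component an independent uniform color. We write $\lambda(P_{\rm SW})$ for its spectral gap and call

$$\tau_q(G):=\sup_{\beta\in(0,\infty)^E}\lambda(P_{\rm SW})^{-1}$$

the *worst-case relaxation time* of $G$.

Ullrich [U, Corollary 4.11] combined his comparison of SW and single-bond dynamics with a bound of Ge and Štefankovič [GeS] (see also [BK]). He obtained $\lambda(P_{\rm SW})^{-1}\le 2m^2q^{\ell+1}$ at every temperature, on any graph with $m$ edges and linear width $\ell$. This argument does not use equality of the couplings. We ask whether it has a converse: *is small width the only property of a graph that makes SW fast for all ferromagnetic couplings?*

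For $q=2$ the answer is no, since SW mixes rapidly on all graphs [GuJ, FGW]. For larger $q$, slow mixing is known on particular families. These include complete graphs [GoJ, GLP], tori [BCT, GL], random regular graphs [HJP], and planar boxes with specially designed boundary conditions [BGV]. A planar example can be moved into a general graph through a grid minor. However, a graph of tree-width $k$ need not contain a grid of side larger than $O(\sqrt{k/\log k})$ [RST], so that route cannot give more than $\sqrt k$ in the exponent.

Our main result gives an almost linear exponent on every graph.

**Theorem 4.1.** *There are absolute constants $q_0,k_0,\gamma$ such that, for all $q\ge q_0$, every graph of tree-width $k\ge k_0$ has ferromagnetic couplings with*
$$\lambda(P_{\rm SW})\le q^{-k/\log^\gamma k}.$$

Note that $q_0$ depends neither on the graph nor on $k$. The couplings do depend on the edge, and we make no claim for a single common temperature. Together with an upper bound in the spirit of [GeS], the theorem answers our question up to logarithms.

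**Corollary 5.3.** *Let $q\ge q_0$, and let $G$ be a simple graph with $n$ vertices and tree-width $k\ge k_0$. Then, with an absolute constant $C$,*
$$\frac{k}{\log^\gamma k}\le\log_q\tau_q(G)\le Ck\log n.$$

Thus, for fixed $q\ge q_0$, the worst-case relaxation time is quasi-polynomial on a family of simple graphs if and only if the family has polylogarithmic tree-width. Statements of this type are known, under complexity assumptions, for constraint satisfaction [Ma] and for inference in graphical models [CSH]. Ours concerns one algorithm and is unconditional.

The logarithmic loss in Theorem 4.1 cannot be removed. The hypercube $Q_d$ has tree-width of order $2^d/\sqrt d$ [CK], so the next result forces $\gamma\ge1/2$.

**Theorem 5.4.** *There is an absolute constant $C$ such that, for all $q\ge2$ and all large $d$,*
$$\log_q\tau_q(Q_d)\le Cq\,\frac{2^d\log d}{d}.$$

The slow mixing in Theorem 4.1 comes from a first-order phase transition. On a torus, one temperature balances the ordered and the disordered phase everywhere. On an irregular graph the balance varies from place to place, and in two dimensions random variations of this kind destroy the transition [AW]. We show that the balance can be restored edge by edge.

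For this, let $\Delta\ge3$, $a>0$ and $0<\alpha\le1$, and write $\partial U$ for the set of edges leaving $U\subset V$. A *$(\Delta,a,\alpha)$-graph* is a simple $\Delta$-regular graph such that

- $|\partial U|\ge a\min\{|U|,|V\setminus U|\}^\alpha$ for all $U$, and
- $|\partial U|>\Delta$ whenever $U$ and $V\setminus U$ both have at least two vertices.

**Theorem 3.1.** *For all $\Delta,a,\alpha$ there are $q_1,k_1$ such that, for $q\ge q_1$, every $(\Delta,a,\alpha)$-graph of tree-width $k\ge k_1$ has couplings with $\frac12q^{2/\Delta}\le e^{\beta_e}-1\le2q^{2/\Delta}$ for all $e$ and*
$$\lambda(P_{\rm SW})\le q^{-k/(32\Delta)}.$$

The contour estimates are in the tradition of Pirogov–Sinai theory for the random-cluster model [LMMRS, BCT], which has been extended to expanders [HJP] and, for the hard-core model, to graphs with suitable cycle bases [CHP]. We use no cluster expansion. Its place is taken by the FKG inequality and an explicit recursion for the couplings.

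In Section 4 we show that every graph of large tree-width has a $(3,a,1/9)$-graph of almost the same tree-width as a minor. This refines the sparsifiers of Chekuri and Chuzhoy [CC1] and yields Theorem 4.1. Section 5 contains the upper bounds.

## 2. Detailed introduction

We fix the notation, reduce the problem to a bottleneck ratio, and state the results that we use from the literature.

### 2.1. The model and the dynamics

Let $n=|V|$ and $m=|E|\ge1$. Given $A\subset E$, we call its edges *open* and the others *closed*. The components of $(V,A)$ are the *clusters*, and $c(A)$ is their number. For $p\in[0,1]^E$ and real $q\ge1$, the random-cluster measure is

$$\mu_p(A)\propto q^{c(A)}\prod_{e\in A}p_e\prod_{e\notin A}(1-p_e).$$

We use the following standard facts [Gr, Chapter 3]. They hold after conditioning on the states of any set of edges.

- Increasing events are positively correlated (FKG), and so are decreasing events.
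- The probability that another edge $e$ is open lies between $p'_e:=p_e/(p_e+q(1-p_e))$ and $p_e$.
- This probability increases if further edges are conditioned to be open, and decreases if they are conditioned to be closed.

Let $q\ge2$ be an integer and $p\in(0,1)^E$. Coloring the clusters of $A\sim\mu_p$ uniformly gives $\sigma\sim\pi$. Given $\sigma$, the edges of $E(\sigma)$ are open independently with probabilities $p_e$. The two versions of SW, on spins and on edges, have the same gap (see [U, Lemma 2.6]). Hence

$$\lambda(P_{\rm SW})=\min_f\frac{\mathcal E(f)}{\operatorname{Var}_{\mu_p}f},\qquad \mathcal E(f):=\mathbb E\big[\operatorname{Var}(f(A)\mid\sigma)\big].$$

For a family $\mathcal S$ of configurations put

$$\Phi_p(\mathcal S):=\sum\min\{\mu_p(A),\mu_p(A')\},$$

where the sum is over all $A\in\mathcal S$ and $A'\notin\mathcal S$ that differ in exactly one edge. Let $\kappa_p(G)$ be the minimum of $\Phi_p(\mathcal S)/\mu_p(\mathcal S)$ over all $\mathcal S$ with $0<\mu_p(\mathcal S)\le\frac12$. The next lemma is a form of the comparison in [U, Theorem 4.8].

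**Lemma 2.1.** *We have $\kappa_p^2/(8q^2m^2)\le\lambda(P_{\rm SW})\le2\kappa_p$.*

*Proof.* Put
$$\mathcal E_e(f):=\mathbb E[\operatorname{Var}(f\mid\sigma,A\setminus e)]=\sum_{A\ni e}(1-p_e)\mu_p(A)\big(f(A)-f(A\setminus e)\big)^2.$$
Further conditioning reduces the expected variance, and the edges are independent given $\sigma$. With the Efron–Stein inequality this gives
$$\frac1m\sum_e\mathcal E_e\le\mathcal E\le\sum_e\mathcal E_e .$$
The coefficient $(1-p_e)\mu_p(A)$ equals $p_e\mu_p(A\setminus e)$ or $p_e\mu_p(A\setminus e)/q$. It therefore lies between $\frac1{2q}$ and $1$ times $\min\{\mu_p(A),\mu_p(A\setminus e)\}$.

Indicator functions now give the upper bound. Moreover, $\frac1m\sum_e\mathcal E_e$ is the Dirichlet form of the single-bond dynamics, whose conductance is thus at least $\kappa_p/(2qm)$. Cheeger's inequality [LPW] gives the lower bound. ∎

The proof also shows that our upper bounds on $\lambda(P_{\rm SW})$ hold for the single-bond dynamics.

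**Lemma 2.2.** *If $H$ is a minor of $G$ and $\bar p\in(0,1)^{E(H)}$, then $\inf_{p\in(0,1)^E}\kappa_p(G)\le\kappa_{\bar p}(H)$.*

*Proof.* Take $p=\bar p$ on $E(H)$. Let $p_e$ tend to $0$ on deleted edges and to $1$ on contracted edges. For a family $\mathcal S$ on $H$, the measure and the value of $\Phi_p$ of $\{A:A\cap E(H)\in\mathcal S\}$ converge to those of $\mathcal S$. ∎

### 2.2. Known results

We write $E[U]$ for the set of edges with both ends in $U$. A *bond* is a cut $\partial U$ for which $U$ and $W=V\setminus U$ are both nonempty and connected. We denote it by $(U,W)$ when the order of the sides matters.

Given a probability measure $\omega$ on $V$, a set is *heavy* if its measure exceeds $\frac12$. Let $s(G)$ be the least $s$ such that, for every $\omega$, one can delete at most $s$ vertices and leave no heavy component. It is well known (see [HW]) that

$$\tfrac14\operatorname{tw}(G)\le s(G)\le\operatorname{tw}(G)+1.\tag{2.1}$$

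A pair $(S,S')$ of vertex sets of equal size, not necessarily disjoint, is *routable* if there are $|S|$ vertex-disjoint paths from $S$ to $S'$. Such a system of paths is a *routing*. The following four theorems are needed only in Section 4.

**Theorem 2.3** ([CC1, Theorem 1.1]). *Every graph of tree-width $k$ has a minor of maximum degree at most $3$ and tree-width $\Omega(k/\operatorname{polylog}k)$.*

**Theorem 2.4** ([CC1, Theorem 1.3]). *Two routable pairs, whose sets have at most $t$ vertices each, have routings whose union contains at most $8t^4+8t$ vertices of degree larger than two.*

**Theorem 2.5** (strong path-of-sets systems, [CC2]; see also [CC1, Section 3]). *There is a constant $C$ with the following property. Let $h,r\ge3$, and let $G$ have sufficiently large tree-width $k$ with $k/\log^Ck\ge Chr^C$. Then there are disjoint connected vertex sets $S_1,\dots,S_r$, and disjoint $h$-element sets $I_i,O_i\subset S_i$, such that*

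1. *$(I_i,O_i)$ is routable in $G[S_i]$, and so is every pair of subsets of $I_i$ of equal size;*
2. *the pairs $(O_i,I_{i+1})$, $i<r$, have mutually disjoint routings with no inner vertex in $\bigcup_jS_j$.*

**Theorem 2.6** (cut-matching game, [KRV]). *Let $h$ be even. In each round, a first player splits an $h$-element set into two halves, and a second player chooses a perfect matching between them. Against any strategy of the second player, the first can achieve within $O(\log^2h)$ rounds that every set $X$ with $|X|\le h/2$ is left by at least $|X|/2$ matching edges, counted with multiplicity.*

## 3. Slow mixing on regular graphs

In this section we prove the following theorem.

**Theorem 3.1.** *For all $\Delta,a,\alpha$ there are $q_1,k_1$ such that, for $q\ge q_1$, every $(\Delta,a,\alpha)$-graph of tree-width $k\ge k_1$ has couplings with $\frac12q^{2/\Delta}\le e^{\beta_e}-1\le2q^{2/\Delta}$ for all $e$ and*
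$$\lambda(P_{\rm SW})\le2\kappa_p\le q^{-k/(32\Delta)}.$$

We fix a $(\Delta,a,\alpha)$-graph $G$. It is connected, and every nonempty proper vertex set has at least $\Delta$ boundary edges.

### 3.1. Technical lemmas

Bonds will play the role of contours, so we first count them. The proof adapts the random contraction argument of Karger and Stein [KS]. For randomized counting of cutsets in connection with percolation, see also [EST].

**Lemma 3.2.** *There is $N=N(a,\alpha)\ge1$ such that any two vertices are separated by at most $N^b$ bonds with $b$ edges.*

*Proof.* Call a vertex set *small* if it has at most $n/2$ elements. Let $\mathcal P_0$ be the partition into singletons. To obtain $\mathcal P_{j+1}$, let each small class of $\mathcal P_j$ select one of its boundary edges, uniformly and independently, and merge the classes along the selected edges.

All classes are connected. A small class of $\mathcal P_{j+1}$ is a union of at least two small classes of $\mathcal P_j$. Hence the small classes of $\mathcal P_j$ have at least $2^j$ vertices and at least $a2^{\alpha j}$ boundary edges. The process ends with the single class $V$.

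Say that a bond $F$ with $b$ edges *appears* if it is the boundary of a small class at some time. Suppose that it has not appeared in $\mathcal P_0,\dots,\mathcal P_j$ and that none of its edges has been selected so far. Then each small class $U$ of $\mathcal P_j$ is a proper subset of a side of $F$. The sides are connected, so $f:=|\partial U\cap F|$ is at most $d-1$, where $d:=|\partial U|$. For $d\ge2$, concavity of the logarithm and the bound $\log d\le(d-1)/\sqrt d$ give
$$1-f/d\ge d^{-f/(d-1)}\ge e^{-f/\sqrt d}.$$
The numbers $f$ sum to at most $2b$. Thus the next step selects no edge of $F$ with probability at least $\exp(-2ba^{-1/2}2^{-\alpha j/2})$.

Some edge of $F$ is selected eventually. Multiplying over $j$, we see that $F$ appears with probability at least $e^{-C_1b}$, where $C_1=C_1(a,\alpha)$.

On the other hand, a bond with $b$ edges that separates $u$ from $v$ can appear only as the boundary of the class of $u$ or of $v$, at a time $j$ with $a2^{\alpha j}\le b$. So at most $C_2b$ such bonds appear in any run, with $C_2=C_2(a,\alpha)$. Taking expectations shows that their total number is at most $C_2be^{C_1b}$. ∎

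From now on $q>1$ is a real parameter. We put
$$\varepsilon:=q^{-1/\Delta},\qquad \frac{p_e}{1-p_e}=t_e\,\varepsilon^{-2},\qquad t_e\in[\tfrac12,2],$$
and write $t^A:=\prod_{e\in A}t_e$. For a cluster $C$ of $A$, let $d_A(C)$ be the number of pairs $(v,e)$ with $v\in C$ and $e$ a closed edge at $v$. Since $\sum_Cd_A(C)=\Delta n-2|A|$, the measure $\mu=\mu_p$ is proportional to

$$w(A):=t^A\prod_C\varepsilon^{\,d_A(C)-\Delta}.\tag{3.1}$$

Isolated vertices contribute the factor $1$. For $\Lambda\subset E$ and $\Lambda^c=E\setminus\Lambda$, define the disordered and the ordered partition function by

$$Z_0(\Lambda):=\sum_{A\subset\Lambda}w(A),\qquad Z_1(\Lambda):=\sum_{A\subset\Lambda}w_\Lambda(A),\qquad w_\Lambda(A):=\frac{\varepsilon^\Delta\,w(A\cup\Lambda^c)}{t^{\Lambda^c}}.$$

Both equal $1$ for $\Lambda=\varnothing$, and both depend on $t$ only through its restriction to $\Lambda$. For a vertex set $U$ we abbreviate $Z_j(U):=Z_j(E[U])$ and $w_U:=w_{E[U]}$.

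**Lemma 3.3.** *Let $(U,W)$ be a bond with edge set $F$, $|F|=b$, and let $A_U\subset E[U]$ and $A_W\subset E[W]$.*

1. *We have $w(A_U\cup A_W)=w(A_U)w(A_W)$.*
2. *If $F$ lies in one cluster of $A=A_U\cup F\cup A_W$, then $\varepsilon^\Delta w(A)=t^Fw_U(A_U)w_W(A_W)$.*
3. *If the ends of $F$ in $U$ lie in one cluster of $A_U$, then $w(A_U)=\varepsilon^{b-\Delta}w_U(A_U)$.*

*Proof.* The first claim is immediate from (3.1). Since $W$ is connected,
$$w_U(A_U)=t^{A_U}\,\varepsilon^{d}\prod_C\varepsilon^{\,d_{A_U}(C)-\Delta}.$$
Here $C$ runs over the clusters of $(U,A_U)$ that contain no end of $F$, and $d$ counts the incidences of closed edges of $E[U]$ with the remaining vertices of $U$. The same formula holds for $W$, with a number $d'$.

In the second claim, the cluster containing $F$ contributes $\varepsilon^{d+d'-\Delta}$ to (3.1). In the third, the cluster containing the ends of $F$ contributes $\varepsilon^{d+b-\Delta}$. All other factors agree. ∎

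Fix adjacent vertices $o,o'$, and let $R$ be the set of the $2\Delta-1$ edges that meet them. Let $\mu_0$ and $\mu_1$ be $\mu$ conditioned on $R$ being closed and open, respectively. For a bond $(U,W)$, let $\mathcal B(U,W)$ be the event that the bond is closed and all its ends in $U$ lie in one cluster.

**Lemma 3.4.** *For a bond $(U,W)$ with $b$ edges and $\mathcal B=\mathcal B(U,W)$,*

$$w(\mathcal B)\le\varepsilon^{b-\Delta}Z_1(U)Z_0(W),\tag{3.2}$$

$$\mu_0(\mathcal B)\le\varepsilon^{b-\Delta}\,\frac{Z_1(U)}{Z_0(U)}\qquad\text{if }o,o'\in W,\tag{3.3}$$

$$\mu_1(\mathcal B)\le(2\varepsilon)^b\,\frac{Z_0(W)}{Z_1(W)}\qquad\text{if }o,o'\in U.\tag{3.4}$$

*Proof.* Parts 1 and 3 of Lemma 3.3 give (3.2). They also give (3.3), because under $\mu_0$, given that the bond is closed, $A_U$ has the law $w/Z_0(U)$.

For (3.4) we may assume $R\subset E[U]$, since otherwise $\mu_1(\mathcal B)=0$. Fix $A_U\supset R$ as in part 3. Its extensions with $F$ closed have total weight $\varepsilon^{b-\Delta}w_U(A_U)Z_0(W)$. By part 2, its extensions with $F$ open have total weight $\varepsilon^{-\Delta}t^Fw_U(A_U)Z_1(W)$. It remains to divide and to use $t^F\ge2^{-b}$. ∎

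We will apply these bounds through the following observation.

> $(*)$ If $C$ is a cluster and $W$ is a component of $G-C$, then $(V\setminus W,W)$ is a bond and $\mathcal B(V\setminus W,W)$ occurs.

Indeed, every component of $G-C$ is attached to $C$, and its boundary consists of closed edges that end in $C$.

### 3.2. The choice of the couplings

We want $Z_0$ and $Z_1$ to agree up to a boundary term on every region. It will be enough to make them equal along a single chain of regions.

For $e\notin\Lambda$ and $\Gamma=(\Lambda\cup e)^c$ we have

$$\frac{Z_0(\Lambda\cup e)}{Z_0(\Lambda)}=\frac1{\mu(e\text{ closed}\mid\Gamma\text{ closed})},\qquad \frac{Z_1(\Lambda\cup e)}{Z_1(\Lambda)}=\frac{t_e}{\mu(e\text{ open}\mid\Gamma\text{ open})}.\tag{3.5}$$

Both ratios are non-decreasing in $\Lambda$.

Put $t_e=1$ on $R$. Enumerate $E':=E\setminus R$ as $e_1,e_2,\dots$, and let $\Lambda_i:=\{e_1,\dots,e_i\}$ and $t_i:=t_{e_i}$. For $\Lambda=\Lambda_{i-1}$ and $e=e_i$, the two ratios in (3.5) have the form
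$$1+t_iy_i\qquad\text{and}\qquad t_i+y_i',$$
where $y_i,y'_i>0$ are continuous functions of $\varepsilon,t_1,\dots,t_{i-1}$ alone. We define recursively

$$t_i:=\frac{1-\min\{y'_i,\frac12\}}{1-\min\{y_i,\frac12\}}\in[\tfrac12,2],\qquad z_{e_i}:=1+t_iy_i .\tag{3.6}$$

These are our couplings. They depend continuously on $\varepsilon\in(0,1)$.

If $R$ is closed, call a vertex $v$ *covered* if, for some cluster $C$ with $|C|\ge2$, the component of $G-C$ that contains $o$ does not contain $v$. The ends of an open edge are covered. Let $\delta(\varepsilon)$ be the maximum, over all $v$ and $e$, of
$$\mu_0(v\text{ covered}),\qquad \mu_1(v\not\leftrightarrow o),\qquad \mu_1(e\text{ closed}).$$

**Lemma 3.5.** *Suppose that $\delta(\varepsilon)\le\frac15$. Then, for $j=0,1$,*

$$Z_j(\Lambda)\le z^\Lambda\quad\text{for all }\Lambda\subset E',\qquad Z_j(E')=z^{E'}.\tag{3.7}$$

*Moreover, for every bond $(U,W)$ with $b$ edges and $o,o'\in W$,*

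$$2^{-b}\le Z_1(U)/Z_0(U)\le2^b.\tag{3.8}$$

*Proof.* By (3.5), $t_iy_i$ is the odds of $e_i$ being open given that $\Lambda_i^c$ is closed. Likewise, $y'_i/t_i$ is the odds of $e_i$ being closed given that $\Lambda_i^c$ is open. Since $R\subset\Lambda_i^c$, monotonicity bounds both odds by $\frac14$.

Hence $y_i,y'_i\le\frac12$, and (3.6) yields $z_{e_i}=1+t_iy_i=t_i+y'_i$. In particular $z_e\ge\max\{1,t_e\}$ and $Z_j(E')=z^{E'}$.

Now build up $\Lambda\subset E'$ in the order of the enumeration. Because the ratios (3.5) are non-decreasing, adding $e_i$ multiplies $Z_j$ by at most $z_{e_i}$. This proves (3.7). (It is the greedy bound for supermodular functions [Ed].)

Let $F$ be the edge set of the bond and $\Lambda:=E[W]\setminus R$. Then $E'$ is the disjoint union of $E[U]$, $\Lambda$ and $F\setminus R$. By Lemma 3.3(1) and FKG,
$$Z_0(U)Z_0(\Lambda)=Z_0(E')\,\mu_0(F\text{ closed})\ge(\tfrac45)^bz^{E'}.$$

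Let $\mathcal C$ be the event that every edge of $F$ is open and has its end in $U$ connected to $o$. It is an intersection of $2b$ increasing events, each of $\mu_1$-probability at least $\frac45$. By Lemma 3.3(2), FKG and $t=1$ on $R$,
$$t^{F\setminus R}Z_1(U)Z_1(\Lambda)\ge Z_1(E')\,\mu_1(\mathcal C)\ge(\tfrac45)^{2b}z^{E'}.$$

We insert $Z_j(\Lambda)\le z^\Lambda$ and $z_e\ge\max\{1,t_e\}$ into these two inequalities. Together with (3.7) this gives
$$2^{-b}z^{E[U]}\le Z_j(U)\le z^{E[U]}\qquad\text{for }j=0,1,$$
and (3.8) follows. ∎

The hypothesis of Lemma 3.5 improves itself, which allows us to remove it.

**Lemma 3.6.** *There is $\varepsilon_0=\varepsilon_0(\Delta,a,\alpha)>0$ such that $\delta(\varepsilon)\le\frac1{10}$ for all $\varepsilon\le\varepsilon_0$.*

*Proof.* Suppose first that $\delta(\varepsilon)\le\frac15$.

If $v$ is covered, then by $(*)$ some event $\mathcal B(U,W)$ occurs with $v\in U$, $o,o'\in W$ and $|U|\ge2$. This bond has more than $\Delta$ edges. Lemma 3.2, (3.3) and (3.8) give
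$$\mu_0(v\text{ covered})\le\sum_{b>\Delta}(2N)^b\varepsilon^{b-\Delta}.$$

If $R$ is open and $v\not\leftrightarrow o$, we apply $(*)$ to the cluster of $o$ and the component $W\ni v$. Then (3.4) and (3.8) give
$$\mu_1(v\not\leftrightarrow o)\le\sum_{b\ge1}(4N\varepsilon)^b.$$

Opening a closed edge whose ends are connected multiplies $w$ by at least $\varepsilon^{-2}/2$. Hence
$$\mu_1(e\text{ closed})\le2\varepsilon^2+2\max_v\mu_1(v\not\leftrightarrow o).$$

We choose $\varepsilon_0$, depending only on $N$ and $\Delta$, so that all three bounds are at most $\frac1{10}$ for $\varepsilon\le\varepsilon_0$. Then $\delta$ takes no value in $(\frac1{10},\frac15]$ on $(0,\varepsilon_0]$. As $\delta$ is continuous, it suffices to show that $\delta(\varepsilon)\to0$ as $\varepsilon\to0$, for the fixed graph $G$.

If $A\ne\varnothing$ avoids $R$, then each of its clusters with at least two vertices has $d_A(C)>\Delta$. Thus $w(A)\le2^m\varepsilon$, whereas $w(\varnothing)=1$. If $A\ne E$, then either there is one cluster and it has $d_A(C)\ge2$, or all clusters have $d_A(C)\ge\Delta$. Thus $w(A)\le2^m\varepsilon^{2-\Delta}$, whereas $w(E)\ge2^{-m}\varepsilon^{-\Delta}$. So $\mu_0$ concentrates on $\varnothing$ and $\mu_1$ on $E$. ∎

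### 3.3. Proof of Theorem 3.1

Choose $q_1\ge2$ so that $q\ge q_1$ implies $\varepsilon\le\varepsilon_0$ and $N\varepsilon\le\sqrt\varepsilon\le\frac12$. Take the couplings (3.6), and put $Z:=z^{E'}$ and $s:=s(G)$. By (2.1) we may assume that $s$ is large.

There is a measure $\omega$ for which deleting fewer than $s$ vertices always leaves a heavy component. The same is then true of deleting fewer than $s$ edges. We consider the increasing family
$$\mathcal S:=\{A:\ \text{there is a cluster $C$ such that $G-C$ has no heavy component}\}.$$

*Both phases are large.* By Lemma 3.6 and Markov's inequality, the cluster of $o$ is heavy with $\mu_1$-probability at least $\frac12$. In that case $A\in\mathcal S$.

Likewise, the set of uncovered vertices is heavy with $\mu_0$-probability at least $\frac12$. In that case $A\notin\mathcal S$. Indeed, for a cluster with $|C|\ge2$ all uncovered vertices lie in one component of $G-C$, and deleting a single vertex leaves a heavy component because $s\ge2$.

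By (3.7), the events that $R$ is open and that $R$ is closed have weights $qZ$ and $Z$. Therefore

$$\min\{w(\mathcal S),w(\mathcal S^c)\}\ge Z/2.\tag{3.9}$$

*Passing between them requires a large bond.* Let $A\notin\mathcal S$ and $A\cup e\in\mathcal S$. Then $e$ joins two clusters $C_1,C_2$ such that $G-C_1-C_2$ has no heavy component, while each $G-C_i$ has a heavy component $W_i$.

Suppose that $|\partial W_1|+|\partial W_2|<s$. Then deleting these edges leaves a heavy component. It meets both $W_1$ and $W_2$, so it is contained in both, and hence it avoids $C_1\cup C_2$. This is a contradiction. By $(*)$, $A$ therefore belongs to $\mathcal B(U,W)$ for some bond with $b\ge s/2$ edges.

*Large bonds are unlikely.* Changing the state of an edge of $R$ changes $w$ by a factor of at most $q$. Hence removing an edge of $R$ from $\Lambda$ changes $Z_j(\Lambda)$ by a factor of at most $1+q\le2q$. Now (3.2), (3.7) and $z_e\ge1$ give, for every bond,
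$$w(\mathcal B(U,W))\le\varepsilon^{b-\Delta}(2q)^{2\Delta-1}Z\le(2q)^{2\Delta}\varepsilon^bZ.$$

Every bond separates $o$ from some vertex, so there are at most $2nN^b$ ordered bonds with $b$ edges. Each $A\notin\mathcal S$ has at most $m$ neighbors in $\mathcal S$. With (3.9) we obtain

$$\kappa_p\le4mn(2q)^{2\Delta}\sum_{b\ge s/2}(N\varepsilon)^b\le8mn(2q)^{2\Delta}q^{-s/(4\Delta)}.\tag{3.10}$$

Finally, $n$ is polynomially bounded in $s$. To see this, delete at most $s$ vertices so that all components have at most $n/2$ vertices. Either $s\ge n/4$, or some union $U$ of components satisfies $n/4\le|U|\le n/2$. In the latter case $\Delta s\ge|\partial U|\ge a(n/4)^\alpha$.

So for $s$ larger than a constant depending on $\Delta,a,\alpha$, (3.10) gives $2\kappa_p\le q^{-s/(8\Delta)}$. Lemma 2.1 and (2.1) complete the proof. ∎

## 4. Slow mixing on arbitrary graphs

We now turn to the main result.

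**Theorem 4.1.** *There are absolute constants $q_0,k_0,\gamma$ such that, for all $q\ge q_0$, every graph of tree-width $k\ge k_0$ has ferromagnetic couplings with $\lambda(P_{\rm SW})\le q^{-k/\log^\gamma k}$.*

It will follow from Theorem 3.1 and a statement about graphs.

**Theorem 4.2.** *There are absolute constants $a>0$ and $\gamma'$ such that every graph of sufficiently large tree-width $k$ has a minor that is a $(3,a,1/9)$-graph of tree-width at least $k/\log^{\gamma'}k$.*

Playing the cut-matching game on a path-of-sets system is the method of [CC1]. What we add is an isoperimetric inequality on all scales, with constants independent of $k$. This independence is the reason why $q_0$ is absolute.

### 4.1. The construction

By Theorem 2.3 we may assume that $G$ has maximum degree $3$ and tree-width between $k/\operatorname{polylog}k$ and $k$. Let $r=\Theta(\log^2k)$ be at least the number of rounds in Theorem 2.6 for all even $h\le k$. Apply Theorem 2.5 with an even $h$ such that $k/\operatorname{polylog}k\le h\le k$. For large $k$ we have $r\le h$.

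We add the inner vertices of the paths from $O_i$ to $I_{i+1}$ to the set $S_i$, and move $O_i$ forward along these paths. Then $O_i$ is joined to $I_{i+1}$ by a perfect matching of edges, and property 1 of Theorem 2.5 is preserved.

We construct subgraphs $H_i\subset G[S_i]$ one after the other, together with $h$ disjoint paths, the *rails*, which start in $I_1$. The game of Theorem 2.6 is played on the set of rails.

In round $i$ the rails have reached $I_i$, so the first player's move splits $I_i$ into halves $Y_i,Y'_i$. Let $H_i$ be a *connected* subgraph of $G[S_i]$, with as few edges as possible, in which $(I_i,O_i)$ and $(Y_i,Y_i')$ are both routable. We extend the rails by a routing of the first pair and, if $i<r$, by the edges to $I_{i+1}$. A routing of the second pair is the answer of the second player, and we call its paths *rungs*.

Let $H$ be the union of all $H_i$ and of the edges between $O_i$ and $I_{i+1}$. It is connected, and its rungs are edge-disjoint. By Theorem 2.6 we may assume that every set $X$ of at most $h/2$ rails is matched to rails outside $X$ by at least $|X|/2$ rungs.

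For $U\subset V(H)$, let $|U|_3$ be the number of vertices in $U$ that have degree $3$ in $H$.

**Lemma 4.3.** *Let $U\subset V(H_i)$. Suppose that exactly $t$ vertices of $U$ belong to $I_i\cup O_i$ or have a neighbor in $H_i$ outside $U$. Then $|U|_3\le19t^4$.*

*Proof.* Let $T$ be the set of these $t$ vertices. Orient the paths of one of the two routings in $H_i$. Their maximal subpaths inside $U$ route a pair of subsets of $T$ in $H_i[U]$.

These subpaths may be replaced by any other routing of that pair in $H_i[U]$. Indeed, the result has in-degrees and out-degrees at most one, and the same sources and sinks as before. It therefore contains a routing of the original pair.

By Theorem 2.4 we can make both replacements so that the union $J$ of the new paths and of $T$ has at most $8t^4+8t$ vertices of degree $3$. Each component of $J$ meets $T$. As long as two components of $J$ lie in one component of $H_i[U]$, we add a shortest path in $H_i[U]$ between two such components. Fewer than $t$ paths are added, and each creates at most two vertices of degree $3$.

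Replacing $H_i[U]$ by $J$ leaves $H_i$ connected and both pairs routable. By minimality, $J$ contains all edges of $H_i[U]$. The vertices of $U\setminus T$ have the same degree in $H_i[U]$ as in $H$. Hence $|U|_3\le8t^4+11t\le19t^4$. ∎

Let $\omega$ be the uniform measure on $I_1$, and put $K:=h/(5r)$.

**Lemma 4.4.** *There is an absolute constant $C$ such that, for every $U\subset V(H)$ with complement $U^c$,*

$$\min\{\omega(U),\omega(U^c)\}\le|\partial U|/K,\qquad \min\{|U|_3,|U^c|_3\}\le C|\partial U|^9.\tag{4.1}$$

*Proof.* We may assume that $b:=|\partial U|\ge1$. At most $b$ rails are *split*, that is, meet both sides.

Name the sides so that $U$ contains no more complete rails than $U^c$, and let $X$ be the set of rails contained in $U$. At most $rb$ rungs match a rail of $X$ to a split rail. At most $b$ rungs match a rail of $X$ to a rail contained in $U^c$, because each of them uses an edge of $\partial U$. Hence $|X|\le2(r+1)b$, and $U$ meets at most $5rb$ rails. This proves the first inequality.

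For the second, suppose first that $b\ge r$. Each rail has exactly two vertices in $I_i\cup O_i$. So Lemma 4.3 applies to $U\cap V(H_i)$ with $t\le b+10rb\le11b^2$. Summing over the $r\le b$ indices gives $|U|_3\le19\cdot11^4b^9$.

Now let $b<r$. Then some $H_i$ contains no edge of $\partial U$. Being connected, it lies on one side, and we rename the sides so that it lies in $U^c$. Every rail that meets $U$ is then split, so $U$ meets at most $b<h$ rails. In particular, $U$ contains no $H_j$ entirely.

Therefore each $H_j$ that meets $U$ contains an edge of $\partial U$, and there are at most $b$ such indices $j$. For each of them Lemma 4.3 applies with $t\le3b$. Thus $|U|_3\le19\cdot3^4b^5$. ∎

### 4.2. The result

*Proof of Theorem 4.2.* For large $k$ we have $K\ge12$. Consider the partitions of $V(H)$ into connected sets that have at most three boundary edges and measure at most $3/K$. The partition into singletons is one of them. Choose one with as few classes as possible, and contract its classes, deleting loops. The resulting minor $H'$ inherits $\omega$ and the first inequality of (4.1).

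If $U\subset V(H')$ is connected, $|U|\ge2$ and $\omega(U)\le\frac12$, then $|\partial U|\ge4$. Otherwise (4.1) would give $\omega(U)\le3/K$, and we could merge the classes in $U$.

Two adjacent vertices of $H'$ have measure at most $6/K\le\frac12$. Applying the last statement to such pairs shows that $H'$ is simple and $3$-regular.

Consider any cut of $H'$ with at least two vertices on each side, and take a side of measure at most $\frac12$. Either it is connected, or it has at least two components with at least three boundary edges each. In both cases the cut has at least four edges.

Each class is connected and has three boundary edges, so it contains a vertex of degree $3$ in $H$. The second inequality of (4.1) now shows that $H'$ is a $(3,C^{-1/9},1/9)$-graph.

Finally, suppose that $H'-X$ has no heavy component. The set $X$ has measure at most $3|X|/K$. By (4.1), the components of $H'-X$ also have total measure at most $3|X|/K$. Hence $|X|\ge K/6$, and (2.1) gives
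$$\operatorname{tw}(H')\ge K/6-1\ge k/\operatorname{polylog}k.\qquad∎$$

*Proof of Theorem 4.1.* Let $H'$ be the minor from Theorem 4.2, and let $q_0$ be the constant $q_1$ of Theorem 3.1 for $(3,a,1/9)$. For large $k$, Theorem 3.1 and Lemma 2.2 give
$$\inf_p2\kappa_p(G)\le q^{-k/(96\log^{\gamma'}k)}.$$
The claim follows from Lemma 2.1, with $\gamma=\gamma'+1$. ∎

## 5. Upper bounds

We first show that, for the supremum over all couplings, canonical paths need to be controlled only between *typical* configurations. We then apply this to graphs of given width and to the hypercube.

### 5.1. A technical lemma

Given an ordering $e_1,\dots,e_m$ of the edges, put $F_i:=\{e_1,\dots,e_i\}$. For $A,B\subset E$ and $0\le i\le m$ let
$$X_i:=(B\cap F_i)\cup(A\setminus F_i),\qquad Y_i:=(A\cap F_i)\cup(B\setminus F_i).$$
These are the paths and encodings used in [GeS]. With the rank function $\operatorname{rk}(A):=n-c(A)$, define
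$$\Theta(A,B):=\max_i\big(\operatorname{rk}(X_i)+\operatorname{rk}(Y_i)-\operatorname{rk}(A)-\operatorname{rk}(B)\big).$$

**Lemma 5.1.** *Suppose that for every $p\in[0,1]^E$ there is an ordering such that independent $A,B\sim\mu_p$ satisfy $\Theta(A,B)\le L$ with probability at least $\frac78$. Then $\tau_q(G)\le512\,m^2q^{2L+2}$.*

*Proof.* By Lemma 2.1 it suffices to prove that

$$\Phi_p(\mathcal S)\ge\tfrac18q^{-L}\mu_p(\mathcal S)\qquad\text{whenever }\mu_p(\mathcal S)\le\tfrac12.\tag{5.1}$$

Assume first that $\mu_p(\mathcal S)=\frac12$. With probability at least $\frac18$ we have $A\in\mathcal S$, $B\notin\mathcal S$ and $\Theta(A,B)\le L$. For such a pair there is an $i$ with $X_{i-1}\in\mathcal S$ and $X_i\notin\mathcal S$, and
$$\mu_p(A)\mu_p(B)\le q^L\mu_p(X_j)\mu_p(Y_j)\qquad\text{for all }j.$$

Fix the two configurations $X_{i-1}$ and $X_i$, which determine $i$. Choose $j\in\{i-1,i\}$ so that $\mu_p(X_j)$ is minimal. Then $Y_j$ determines $(A,B)$. Summing first over $Y_j$ and then over the two configurations gives $\frac18\le q^L\Phi_p(\mathcal S)$.

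The general case is a localization argument in the spirit of [LS]. We use induction on the number of edges with $0<p_e<1$. If there is none, then $\mu_p$ is a point mass and $\mu_p(\mathcal S)=0$.

Otherwise, let one such $p_e$ vary in $[0,1]$. Then $\mu_p$ runs through a line segment of measures, and those with $\mu_p(\mathcal S)\le\frac12$ form a subsegment. At each end of the subsegment we have $p_e\in\{0,1\}$ or $\mu_p(\mathcal S)=\frac12$, so (5.1) holds there. The left side of (5.1) is concave in the measure and the right side is linear. Hence (5.1) holds on the whole subsegment. ∎

### 5.2. Applications

The *linear width* of $G$ is the least $\ell$ for which there is an ordering such that, for each $i$, at most $\ell$ vertices meet both $F_i$ and $E\setminus F_i$. The next bound is that of [GeS, U], with worse constants. We include it to cover unequal couplings.

**Corollary 5.2.** *If $G$ has linear width $\ell$, then $\tau_q(G)\le512\,m^2q^{4\ell+2}$.*

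*Proof.* For an optimal ordering and every $A$,
$$0\le\operatorname{rk}(A\cap F_i)+\operatorname{rk}(A\setminus F_i)-\operatorname{rk}(A)\le\ell.$$
Hence $\Theta\le2\ell$ always, and Lemma 5.1 applies. ∎

**Corollary 5.3.** *Let $q\ge q_0$, and let $G$ be a simple graph with $n$ vertices and tree-width $k\ge k_0$. Then $k/\log^\gamma k\le\log_q\tau_q(G)\le Ck\log n$, with an absolute constant $C$.*

*Proof.* The lower bound is Theorem 4.1. The linear width exceeds the path-width by at most one, and the path-width is $O(k\log n)$ by [KoS]. So the upper bound follows from Corollary 5.2. ∎

On the hypercube, the restriction to typical pairs gains a factor $d^{1/2-o(1)}$ in the exponent.

**Theorem 5.4.** *There is an absolute constant $C$ such that $\log_q\tau_q(Q_d)\le Cq\,2^d\log d/d$ for all $q\ge2$ and all large $d$.*

*Proof.* Here $n=2^d$ and $m=dn/2$. Fix $p\in[0,1]^E$, and let $A,B\sim\mu_p$ be independent.

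Sample $A$ edge by edge, using one independent uniform variable for each edge. Comparing the same variables with $p'_e$ and $p_e$ gives $A^-\subset A\subset A^+$, where $A^-$ and $A^+$ are independent-edge percolations with parameters $p'$ and $p$. Do the same for $B$.

Write $\operatorname{rk}(X\mid Y):=\operatorname{rk}(X\cup Y)-\operatorname{rk}(Y)$. This function is increasing and subadditive in $X$, and decreasing in $Y$. For $F\subset E$ put $\rho_F(X):=\operatorname{rk}(X\cap F\mid X\setminus F)$. It is at most the number of edges that any maximal forest of $X$ has in $F$.

Let $j:=\lceil\log_2d\rceil$, and consider $\lfloor d/j\rfloor$ disjoint sets of $j$ coordinate directions. A forest has fewer than $n$ edges. So for one of these sets, the set $F$ of all edges in its directions satisfies
$$\mathbb E\,\rho_F(A^-)\le n/\lfloor d/j\rfloor.$$

Deleting $F$ leaves subcubes with at most $n/d$ vertices each. We order the edges subcube by subcube, and put $F$ last. Each $F_i$ splits the edge set of at most one subcube, so
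$$\Theta(A,B)\le2n/d+\max_i\big(\rho_F(X_i)+\rho_F(Y_i)\big).$$

Let $X_i^-$ be formed from $A^-$ and $B^-$ in the same way as $X_i$ is formed from $A$ and $B$. Then
$$\rho_F(X_i)\le\xi_i:=\operatorname{rk}\big((A^+\cup B^+)\cap F\ \big|\ X^-_i\setminus F\big).$$
The two arguments of $\xi_i$ are independent, and the second has the law of $A^-\setminus F$. Since $(1-p'_e)^q\le1-p_e$, the first is stochastically dominated by a union of $2q$ independent copies of $A^-\cap F$. Subadditivity gives $\mathbb E\,\xi_i\le2q\,\mathbb E\,\rho_F(A^-)$.

Moreover, $\xi_i$ changes by at most one if the two uniform variables of one edge are changed. By McDiarmid's inequality, it exceeds its mean by $n/d$ with probability at most $\exp(-4n/d^3)$. The same argument applies to $Y_i$.

For large $d$, a union bound over these $2(m+1)$ variables shows that the hypothesis of Lemma 5.1 holds with
$$L=\frac{4n}{d}+\frac{4qn}{\lfloor d/j\rfloor}.$$
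This proves the theorem. ∎

**Remark 5.5.** We have not optimized $q_0$ or $\gamma$. We do not know whether Theorem 4.1 holds for every $q>4$, the range in which the critical square torus is exponentially slow [GL]. Nor do we know whether it holds with $\gamma=1/2$.

## References

[AW] M. Aizenman, J. Wehr, *Rounding effects of quenched randomness on first-order phase transitions*, Comm. Math. Phys. 130 (1990).

[BGV] A. Blanca, R. Gheissari, E. Vigoda, *Random-cluster dynamics in $\mathbb Z^2$: rapid mixing with general boundary conditions*, Ann. Appl. Probab. 30 (2020).

[BK] M. Bordewich, R. Kang, *Subset Glauber dynamics on graphs, hypergraphs and matroids of bounded tree-width*, Electron. J. Combin. 21 (2014).

[BCT] C. Borgs, J. Chayes, P. Tetali, *Tight bounds for mixing of the Swendsen–Wang algorithm at the Potts transition point*, Probab. Theory Related Fields 152 (2012).

[CHP] S. Cannon, T. Helmuth, W. Perkins, *Pirogov–Sinai theory beyond lattices*, arXiv:2411.07809.

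[CK] L. S. Chandran, T. Kavitha, *The treewidth and pathwidth of hypercubes*, Discrete Math. 306 (2006).

[CSH] V. Chandrasekaran, N. Srebro, P. Harsha, *Complexity of inference in graphical models*, Proc. UAI 2008.

[CC1] C. Chekuri, J. Chuzhoy, *Degree-3 treewidth sparsifiers*, Proc. SODA 2015; arXiv:1410.1016.

[CC2] C. Chekuri, J. Chuzhoy, *Polynomial bounds for the grid-minor theorem*, J. ACM 63 (2016); arXiv:1305.6577.

[EST] P. Easo, F. Severo, V. Tassion, *Counting minimal cutsets and $p_c<1$*, arXiv:2412.04539.

[Ed] J. Edmonds, *Submodular functions, matroids, and certain polyhedra*, in: Combinatorial Structures and Their Applications, 1970.

[FGW] W. Feng, H. Guo, J. Wang, *Swendsen–Wang dynamics for the ferromagnetic Ising model with external fields*, Inform. and Comput. 294 (2023).

[GeS] Q. Ge, D. Štefankovič, *A graph polynomial for independent sets of bipartite graphs*, Proc. FSTTCS 2010.

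[GL] R. Gheissari, E. Lubetzky, *Mixing times of critical two-dimensional Potts models*, Comm. Pure Appl. Math. 71 (2018).

[GLP] R. Gheissari, E. Lubetzky, Y. Peres, *Exponentially slow mixing in the mean-field Swendsen–Wang dynamics*, Ann. Inst. H. Poincaré Probab. Statist. 56 (2020).

[GoJ] V. Gore, M. Jerrum, *The Swendsen–Wang process does not always mix rapidly*, J. Statist. Phys. 97 (1999).

[Gr] G. Grimmett, *The Random-Cluster Model*, Springer, 2006.

[GuJ] H. Guo, M. Jerrum, *Random cluster dynamics for the Ising model is rapidly mixing*, Ann. Appl. Probab. 28 (2018).

[HW] D. Harvey, D. Wood, *Parameters tied to treewidth*, J. Graph Theory 84 (2017).

[HJP] T. Helmuth, M. Jenssen, W. Perkins, *Finite-size scaling, phase coexistence, and algorithms for the random cluster model on random graphs*, arXiv:2006.11580.

[KS] D. Karger, C. Stein, *A new approach to the minimum cut problem*, J. ACM 43 (1996).

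[KRV] R. Khandekar, S. Rao, U. Vazirani, *Graph partitioning using single commodity flows*, J. ACM 56 (2009).

[KoS] E. Korach, N. Solel, *Tree-width, path-width, and cutwidth*, Discrete Appl. Math. 43 (1993).

[LMMRS] L. Laanait, A. Messager, S. Miracle-Solé, J. Ruiz, S. Shlosman, *Interfaces in the Potts model I*, Comm. Math. Phys. 140 (1991).

[LPW] D. Levin, Y. Peres, E. Wilmer, *Markov Chains and Mixing Times*, AMS, 2009.

[LS] L. Lovász, M. Simonovits, *Random walks in a convex body and an improved volume algorithm*, Random Structures Algorithms 4 (1993).

[Ma] D. Marx, *Can you beat treewidth?*, Theory Comput. 6 (2010).

[RST] N. Robertson, P. Seymour, R. Thomas, *Quickly excluding a planar graph*, J. Combin. Theory Ser. B 62 (1994).

[U] M. Ullrich, *Rapid mixing of Swendsen–Wang dynamics in two dimensions*, Dissertationes Math. 502 (2014); arXiv:1212.4908.
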